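# A SHORT PROOF OF LOCAL CONVERGENCE OF THE SEMISMOOTH JOSEPHY–NEWTON METHOD UNDER STRONG REGULARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Kurennoy and Solodov proved local superlinear convergence of the Josephy–Newton method for generalized equations with a semismooth base mapping. Their theorem assumes that the solution is strongly regular with respect to a closed subset of the generalized Jacobian, and that the generalized Jacobian elements used by the method approach this subset. We give a short proof of the whole theorem, including existence and local uniqueness of the iterates and the quadratic rate under strong semismoothness. Apart from the definitions, the proof uses the Bolzano–Weierstrass theorem once and the contraction principle once. It needs no stability theorem for strong regularity and no covering argument, and it never shows that the subproblems are themselves regular.

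**Key words:** generalized equation, strong regularity, semismoothness, Josephy–Newton method, contraction principle.

**AMS subject classifications.** 49J53, 65K15, 90C30.

## 1 Introduction

Let $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ be a mapping, and let $N$ assign a set $N(u)\subset\mathbb R^\nu$ to each $u\in\mathbb R^\nu$. The generalized equation (GE)

$$\Phi(u)+N(u)\ni0 \tag{1.1}$$

covers systems of equations, variational inequalities and Karush–Kuhn–Tucker systems. The semismooth Josephy–Newton method passes from $u^k$ to a solution $u^{k+1}$ of

$$\Phi(u^k)+J_k(u-u^k)+N(u)\ni0, \tag{1.2}$$

where $J_k$ belongs to Clarke's generalized Jacobian $\partial\Phi(u^k)$.

For smooth $\Phi$, the local theory goes back to Josephy [9] and rests on Robinson's theorem that strong regularity survives small perturbations [12]; see also [5]. For $N(\cdot)=\{0\}$, the method is the semismooth Newton method of Kummer and of Qi and Sun (see [10, 11]). Izmailov, Kurennoy and Solodov joined the two theories in [7, Theorem 3.2], which is the subject of this note. Related treatments and extensions can be found in the books [4, 8] and in [1, 6, 10]. Cibulka, Dontchev and Kruger [2, Theorem 6.4] obtain the superlinear rate under strong subregularity, a weaker assumption which does not guarantee that the subproblems have solutions.

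The proofs of the full theorem known to us first establish a regularity property of the subproblems, uniformly in the point and the matrix, and then analyze the iteration. In [7], the first stage combines a perturbation theorem from [3] with a finite covering of the set of limiting matrices.

Our proof omits this stage. We suppose that a single Newton step misbehaves for arbitrarily small values of the step bound $\delta$. Along a subsequence, the offending matrices converge to one matrix, and regularity is used for that matrix alone. It turns the subproblem into a contraction of the very ball in which the theorem asserts uniqueness. One inequality then shows that this ball is invariant and gives all the error estimates.

Both devices are classical. The fixed-point reformulation is Robinson's [12], and passing to a convergent sequence of matrices is the usual way of bounding inverses in semismooth Newton theory, as in [11]. What we contribute is their direct application to the Newton step with a shrinking $\delta$, which makes the intermediate results unnecessary.

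Section 2 recalls the regularity assumption. Section 3 contains the proof and compares it with the original one. Section 4 concludes.

We use the Euclidean norm and the induced matrix norm, and $B(u,\delta)$ is the closed ball with center $u$ and radius $\delta$. For a fixed solution $\bar u$ of (1.1), put

$$r(u,J)=\Phi(\bar u)-\Phi(u)-J(\bar u-u).$$

*Semismoothness* of $\Phi$ at $\bar u$ means that $\Phi$ is Lipschitz-continuous near $\bar u$, is directionally differentiable at $\bar u$, and satisfies

$$\sup_{J\in\partial\Phi(u)}\|r(u,J)\|=o(\|u-\bar u\|)\quad\text{as }u\to\bar u. \tag{1.3}$$

For *strong semismoothness*, the right-hand side is replaced by $O(\|u-\bar u\|^2)$. The matrices in $\partial\Phi(\bar u)$ are bounded by the local Lipschitz constant of $\Phi$, so closed subsets of $\partial\Phi(\bar u)$ are compact.

## 2 Strong regularity

The following is [7, Definition 2.1], with the neighborhoods written out.

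**Definition 2.1** A solution $\bar u$ of (1.1) is *strongly regular with respect to* $\bar\Delta\subset\mathbb R^{\nu\times\nu}$ if for every $\bar J\in\bar\Delta$ there are neighborhoods $U$ of $\bar u$ and $V$ of $0$, and a mapping $s:V\to U$ with a Lipschitz constant $\ell>0$, such that for all $v\in U$ and $p\in V$

$$\Phi(\bar u)+\bar J(v-\bar u)+N(v)\ni p\quad\Longleftrightarrow\quad v=s(p). \tag{2.1}$$

Here $U$, $V$, $s$ and $\ell$ may depend on $\bar J$ in an arbitrary way. Since $\bar u$ solves (1.1), we have $s(0)=\bar u$.

For any $u$ and $J$, the definition of $r$ gives

$$\big(\Phi(\bar u)+\bar J(v-\bar u)\big)-\big(\Phi(u)+J(v-u)\big)=r(u,J)+(\bar J-J)(v-\bar u). \tag{2.2}$$

Taking this vector as $p$ in (2.1), we obtain

$$\Phi(u)+J(v-u)+N(v)\ni0\quad\Longleftrightarrow\quad v=s\big(r(u,J)+(\bar J-J)(v-\bar u)\big), \tag{2.3}$$

provided that $v\in U$ and the argument of $s$ lies in $V$. No other preparation is needed.

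## 3 Semismooth Josephy–Newton method

The use of a single limiting matrix is easiest to see when a convergent sequence is already given. We illustrate it on the *a posteriori* result [7, Proposition 3.1]. The main theorem does not depend on this proposition.

**Proposition 3.1** *Suppose that $\Phi$ is semismooth at a solution $\bar u$ of (1.1), and that $\bar u$ is strongly regular with respect to a closed set $\bar\Delta\subset\partial\Phi(\bar u)$. Suppose that $u^k\to\bar u$ and*

$$\omega^k+\Phi(u^k)+J_k(u^{k+1}-u^k)+N(u^{k+1})\ni0,$$

*where $J_k\in\partial\Phi(u^k)$, $\operatorname{dist}(J_k,\bar\Delta)\to0$ and $\omega^k=o(\|u^{k+1}-u^k\|+\|u^k-\bar u\|)$.*

*Then $\{u^k\}$ converges superlinearly. It converges quadratically if $\Phi$ is strongly semismooth at $\bar u$ and $\omega^k=O(\|u^{k+1}-u^k\|^2+\|u^k-\bar u\|^2)$.*

**Proof.** Put $e_k=\|u^k-\bar u\|$ and $z^k=r(u^k,J_k)-\omega^k$, so that $z^k\to0$. Every subsequence of $\{J_k\}$ has a further subsequence tending to some $\bar J\in\bar\Delta$. Far enough along the latter, (2.1) and (2.2) give

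$$u^{k+1}=s\big(z^k+(\bar J-J_k)(u^{k+1}-\bar u)\big),$$

and hence $e_{k+1}\le\ell\|z^k\|+e_{k+1}/2$. Since the first subsequence was arbitrary, $e_{k+1}=O(\|z^k\|)$ along the whole sequence. Thus $e_{k+1}=o(e_{k+1}+e_k)$, and under the stronger assumptions $e_{k+1}=O(e_{k+1}^2+e_k^2)$. In either case, the term with $e_{k+1}$ on the right is absorbed by the left-hand side. ∎

We turn to the main theorem, [7, Theorem 3.2]. Now no sequence is given, and a sequence of counterexamples takes its place.

**Theorem 3.1** *Suppose that $\Phi$ is semismooth at a solution $\bar u$ of (1.1), and that $\bar u$ is strongly regular with respect to a closed set $\bar\Delta\subset\partial\Phi(\bar u)$. Let the sets $\Delta(u)\subset\partial\Phi(u)$, $u\in\mathbb R^\nu$, be such that for every $\varepsilon>0$*

$$\operatorname{dist}(J,\bar\Delta)<\varepsilon\quad\text{for all }u\text{ close enough to }\bar u\text{ and all }J\in\Delta(u). \tag{3.1}$$

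*Then the following holds for every sufficiently small $\delta>0$. For any $u^0\in B(\bar u,\delta/2)$ and any successive choices of $J_k\in\Delta(u^k)$, $k=0,1,\ldots$, the GE (1.2) has exactly one solution $u^{k+1}$ with $\|u^{k+1}-u^k\|\le\delta$. The resulting sequence converges to $\bar u$ superlinearly, and it converges quadratically if $\Phi$ is strongly semismooth at $\bar u$.*

**Proof.** It suffices to prove the following for all sufficiently small $\delta>0$.

> $(*)$ If $u\in B(\bar u,\delta/2)$ and $J\in\Delta(u)$, then the GE $\Phi(u)+J(v-u)+N(v)\ni0$ has exactly one solution $v$ in $B(u,\delta)$, and this solution satisfies
> $$\|v-\bar u\|\le\min\left\{\tfrac12\|u-\bar u\|,\ \tfrac1\delta\|r(u,J)\|\right\}.$$

Indeed, the first bound keeps the iterates in $B(\bar u,\delta/2)$ and makes them converge to $\bar u$. The second gives the two rates, by (1.3) and its strong version.

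Suppose, to the contrary, that $(*)$ is violated by a sequence of triples $(\delta,u,J)$ with $\delta\to0$. Along this sequence $u\to\bar u$. By (3.1) and compactness of $\bar\Delta$, we may pass to a subsequence along which $J\to\bar J\in\bar\Delta$. Take $U$, $V$, $s$ and $\ell$ from Definition 2.1 for this $\bar J$, and for each triple put

$$B=B(u,\delta),\qquad p(v)=r(u,J)+(\bar J-J)(v-\bar u).$$

Note that $B(\bar u,\delta/2)\subset B\subset B(\bar u,3\delta/2)$. Since $\delta\to0$, $J\to\bar J$ and (1.3) holds, we can fix a triple so far along the sequence that

$$B\subset U,\qquad p(B)\subset V,\qquad \ell\|\bar J-J\|\le\tfrac14,\qquad \ell\|r(u,J)\|\le\tfrac14\|u-\bar u\|,\qquad 2\ell\le\tfrac1\delta. \tag{3.2}$$

By (2.3), the solutions in $B$ of the GE in $(*)$ are exactly the fixed points of $T=s\circ p$ in $B$. The mapping $T$ has Lipschitz constant $1/4$ on $B$. Since $s(0)=\bar u$, every $v\in B$ satisfies

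$$\|T(v)-\bar u\|\le\ell\|r(u,J)\|+\tfrac14\|v-\bar u\|\le\tfrac18\delta+\tfrac38\delta=\tfrac12\delta. \tag{3.3}$$

Hence $T(B)\subset B$, and by the contraction principle $T$ has exactly one fixed point $v\in B$. At this point, the first inequality in (3.3) yields $\|v-\bar u\|\le2\ell\|r(u,J)\|$. The last two conditions in (3.2) turn this into the two bounds in $(*)$. So the chosen triple does not violate $(*)$, a contradiction. ∎

**Remark 3.1** The proof in [7] consists of four parts.

1. Strong regularity is stable under small Lipschitzian perturbations [7, Proposition 2.1]. This is quoted from [3], and proving it takes a fixed-point argument and a Lipschitz estimate for the perturbed solution mapping.
2. A finite covering of $\bar\Delta$, followed by an adjustment of the neighborhoods, makes all nearby subproblems strongly regular with common constants and neighborhoods [7, Proposition 2.2].
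3. The points $u^{k+1}$ and $\bar u$ are identified as solutions of one subproblem with two different right-hand sides. Uniqueness is then transferred from the common neighborhood to the ball around $u^k$.
4. The rates are taken from the *a posteriori* result.

The proof above keeps the fixed-point argument from the first part, carried out in full, but for one GE with right-hand side zero. It constructs no solution mapping for any subproblem, and never compares the neighborhoods or constants of two different matrices. Uniqueness is obtained directly in the required ball, and the rates come from the inequality (3.3) that was already needed for existence.

**Remark 3.2** The hypotheses behind the two tools in the proof cannot be dropped. In both examples, $\nu=1$ and $\bar u=0$.

Closedness of $\bar\Delta$ provides the matrix $\bar J$. Let $N(\cdot)=\{0\}$, and let $\Phi(u)=u$ for $u\le0$ and $\Phi(u)=u^2$ for $u>0$. With $\Delta(u)=\partial\Phi(u)\setminus\{0\}$ and $\bar\Delta=(0,1]$, all the other hypotheses hold. Yet each step from a positive point only halves it.

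Lipschitz continuity of $s$ on a whole neighborhood of $0$, as required in [7, 12], provides the contraction. The bound $\|s(p)-\bar u\|\le\ell\|p\|$ would not suffice. Let $s(p)=p\sin(1/p)$ with $s(0)=0$, and take $N=s^{-1}$, $\Phi(u)=u^2$, $\Delta(u)=\{2u\}$ and $\bar\Delta=\{0\}$. Then (2.1) holds, and the subproblem at a small $u>0$ reads $v=s(u^2-2uv)$. Substituting $u^2-2uv=1/t$ gives

$$2u\sin t=u^2t-1.$$

The interval of those $t$ for which $|u^2t-1|<2u$ has length $4/u$, so it contains at least two roots by the intermediate value theorem. They give distinct solutions with $|v|\le u^2/(1-2u)$. Hence uniqueness fails for every $\delta>0$.

**Remark 3.3** The generalized Jacobian entered the proof only through compactness of $\bar\Delta$ and through (1.3) for $J\in\Delta(u)$. The latter is the Newton map property of Klatte and Kummer [10]. Suppose that these two properties are assumed directly, with compactness in the operator norm, together with (3.1) and strong regularity with respect to $\bar\Delta$. Then the same proof gives existence, local uniqueness and superlinear convergence for mappings between Banach spaces. For earlier results in that setting, see [1].

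## 4 Concluding remarks

Under the hypotheses of [7], existence, local uniqueness and the convergence rates of the semismooth Josephy–Newton iterates all follow from one contraction, built from one limiting matrix. The primal-dual convergence theorem for semismooth SQP [7, Theorem 4.1] is obtained there by checking these hypotheses under linear independence of the active constraint gradients and the strong second-order sufficient condition. That verification can be combined with the present proof without change. Neither it nor the separate analysis of primal rates in [7, Section 4] is reproved here.
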